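\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\HM}{\mathrm{HM}}
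\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Threshold for the Restricted SVD\\ with Inexact Cholesky Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restricted singular value decomposition (RSVD) and the associated CUR factorization use Cholesky factors of the noise covariances to recover a low-rank matrix from correlated noise. Gidisu and Hochstenbach observed that both methods tolerate random relative errors in the off-diagonal entries of these factors. We determine where this tolerance ends. Let the noise be Gaussian and stationary with a positive analytic spectral density, and let the relative errors be independent, centered, bounded, and of variance $\sigma^2$. As the dimension grows, there is a sharp threshold at $\sigma^2=\HM/(\AM-\GM)$, where $\AM$, $\GM$, and $\HM$ are the arithmetic, geometric, and harmonic means of the spectral density. Below it, the truncated RSVD recovers, with vanishing relative error, every low-rank matrix whose norm is comparable to the Frobenius norm of the noise. Above it, there is such a matrix of rank one that both methods lose completely, although the ordinary SVD and CUR approximations recover it.

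For first-order autoregressive noise whose correlation tends to one at a suitable rate, we show that the condition number of the whitened noise factor jumps from polynomial to exponential size at the threshold. For the correlation $0.99$ of the original experiment, the critical size of uniformly distributed errors is about $17.5\%$.
\end{abstract}

\noindent\textbf{Key words.} Restricted SVD, CUR decomposition, prewhitening, colored noise, Cholesky factor, random triangular matrix, Toeplitz matrix, phase transition

\smallskip
\noindent\textbf{MSC codes.} 65F55, 15A12, 15B05, 60B20, 62M10

\section{Introduction}\label{sec:intro}
Recovering a low-rank matrix from noisy measurements is a basic task in data analysis, and in many applications the noise is correlated. A common model is
\begin{equation}\label{eq:model}
A_E=A+E,\qquad E=BFG,
\end{equation}
where $A\in\R^{m\times n}$, $m\ge n$, has rank $k$, the entries of $F$ are independent standard Gaussian variables, and $BB^T$ and $G^TG$ are the two noise covariances. The usual remedy is to whiten the data, truncate the SVD, and undo the whitening \cite{Hansen}. The restricted SVD (RSVD) of the triplet $(A_E,B,G)$ performs these steps implicitly \cite{DeMoor,Zha}. Gidisu and Hochstenbach \cite{GH} apply the discrete empirical interpolation method (DEIM) to the RSVD factors. The resulting RSVD-CUR decomposition extends the DEIM type CUR decomposition of \cite{Sorensen}.

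Exact factors are rarely available. In \cite[Experiment~4.2]{GH}, every off-diagonal entry of the Cholesky factors is multiplied by a random number from $[0.9,1.1]$. The accuracy of the RSVD and of the RSVD-CUR decomposition hardly changes, and the authors suggest that exact covariances may be unnecessary. Their error analysis measures the distance to the input matrix rather than to $A$, so it does not address this observation. Neither does a worst-case perturbation argument: for their autoregressive factor, the Neumann series bound covers errors of only $0.5\%$ (see Example~\ref{ex:AR}).

In this paper, we determine how large such errors may be. Consider a stationary covariance with a positive analytic spectral density $f$, and independent, centered, bounded relative errors of variance $\sigma^2$. The decisive quantity is
\begin{equation}\label{eq:theta}
\theta=\sigma^2\,\frac{\AM-\GM}{\HM},
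\end{equation}
where $\AM$, $\GM$, and $\HM$ are the arithmetic, geometric, and harmonic means of $f$. With probability tending to one, the inverse of the inexact $n\times n$ factor has norm at most $n^{1/2-c}$ if $\theta<1$, and at least $n^{1/2+c}$ if $\theta>1$, for some $c>0$. In the second case its stable rank is $O(\log n)$, so the intended whitening concentrates the noise in a few directions.

This decides whether the recovery succeeds. If $\theta<1$ for both factors, the truncated RSVD has vanishing relative error whenever $\norm A$ is comparable to $\norm E_F$. If $\theta>1$ for $G$, then already for $B=I$ there are matrices of this size for which the RSVD and the RSVD-CUR decomposition are asymptotically no better than the zero matrix. For the same data, ignoring the covariance gives a vanishing relative error.

The condition $\theta<1$ comes from a classical idea. Inverting the inexact factor amounts to running a linear recurrence with random coefficients, and $\theta<1$ is the mean-square stability criterion for this recurrence. Such criteria, and the quadratic Lyapunov functions behind them, are well known in control theory \cite{Bamieh,Willems} and for random coefficient autoregressions \cite{Nicholls}. A divergent second moment, however, need not describe a typical matrix. For recurrences of finite order with a negative Lyapunov exponent and nondegenerate coefficients, Kesten's theory supplies power-law tails \cite{Kesten,KP}. Growth rates of inverses are also known for triangular matrices with identically distributed entries \cite{Viswanath} and for random bidiagonal matrices \cite{TCE}. Our recurrence has unbounded order, as the Cholesky factor of an autoregressive covariance is full. Our proof uses neither the sign of a Lyapunov exponent nor a density for the errors. Whitening with an estimated covariance has been analyzed under different error models in \cite{Gavish,Qiu}. We are not aware of earlier high-probability bounds for the present model, or of a threshold for the RSVD.

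\textbf{Outline.} Section~\ref{sec:RSVD} describes the RSVD with inexact factors. Section~\ref{sec:main} establishes the threshold and derives the approximation errors on both sides of it. Section~\ref{sec:AR} treats strongly correlated autoregressive noise, and Section~\ref{sec:con} contains conclusions.

\section{Restricted SVD with inexact factors}\label{sec:RSVD}
We write $\norm\cdot$ for the spectral norm, $\psi_i(X)$ for the $i$th largest singular value, $\kappa(X)=\norm X\,\norm{X^{-1}}$, and $[X]_k$ for a rank-$k$ truncated SVD. The phrase \emph{with high probability} means with probability tending to one as $n\to\infty$. Limits and the symbol $o(\cdot)$ for random quantities are understood in probability.

Let $\wh B$ and $\wh G$ be nonsingular. The RSVD of $(X,\wh B,\wh G)$ has the form
\[
X=ZD_AW^T,\qquad \wh B=ZD_BU^T,\qquad \wh G=VD_GW^T,
\]
with $U,V$ orthogonal, $Z,W$ nonsingular, and diagonal middle factors \cite{DeMoor,Zha}. It displays an SVD of $\wh B^{-1}X\wh G^{-1}$ with singular vectors $U$ and $V$. Hence the columns of $Z$ and $W$ are multiples of those of $\wh BU$ and $\wh G^TV$, and the rank-$k$ truncated RSVD is
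\begin{equation}\label{eq:trunc}
\wh X_k=\wh B\,[\wh B^{-1}X\wh G^{-1}]_k\,\wh G .
\end{equation}
For $X=A_E$ we denote this matrix by $\wh A$. The RSVD-CUR decomposition selects rows $R_A$ and columns $C_A$ of $A_E$ by applying DEIM to the leading $k$ columns of $Z$ and $W$, and returns $C_AM_AR_A$ with $M_A=C_A^+A_ER_A^+$. For $k=1$, DEIM selects an entry of largest modulus.

With the exact factors, \eqref{eq:trunc} minimizes $\norm{B^{-1}(X-\wh X_k)G^{-1}}$ over all matrices of rank at most $k$. The following elementary fact identifies the worst-case loss caused by inexact factors.

\begin{proposition}\label{prop:loss}
For nonsingular $B,G,\wh B,\wh G$ and $1\le k<n$,
\[
\sup_{\operatorname{rank}X>k}\frac{\norm{B^{-1}(X-\wh X_k)G^{-1}}}{\psi_{k+1}(B^{-1}XG^{-1})}
=\kappa(\wh B^{-1}B)\,\kappa(G\wh G^{-1}).
\]
\end{proposition}

\begin{proof}
Put $P=\wh B^{-1}B$, $Q=G\wh G^{-1}$, and $H=\wh B^{-1}X\wh G^{-1}$. The quotient equals $\norm{P^{-1}(H-[H]_k)Q^{-1}}/\psi_{k+1}(P^{-1}HQ^{-1})$, which is at most $\kappa(P)\kappa(Q)$. After orthogonal changes of basis, $P$ and $Q$ are positive diagonal, with their largest entries in position $1$ and their smallest in position $k+1$. Let $H$ have the diagonal $(s,\dots,s,1,0,\dots,0)$, with $k$ entries $s>1$, and zeros elsewhere. The quotient is then at least $\kappa(P)\kappa(Q)/s$, and we let $s\to1$.
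\end{proof}

We now specify the covariances. Let $f$ be an even, positive, real-analytic, $2\pi$-periodic function with Fourier coefficients $\gamma_a$. This includes the spectral density of every causal and invertible ARMA process. Its three means are
\[
\AM=\int_0^{2\pi}\! f\,\frac{dt}{2\pi},\qquad
\GM=\exp\int_0^{2\pi}\!\log f\,\frac{dt}{2\pi},\qquad
\HM=\Bigl(\int_0^{2\pi}\!\frac1f\,\frac{dt}{2\pi}\Bigr)^{-1}.
\]
Let $L$ be the lower triangular Cholesky factor of the Toeplitz matrix $(\gamma_{i-j})_{i,j=1}^n$. Its entries do not depend on $n$, and its squared singular values lie in $[\min f,\max f]$.

\begin{definition}\label{def:inexact}
Let $\Delta_{ij}$, $i>j\ge1$, be independent random variables with mean zero, variance $\sigma^2$, and $|\Delta_{ij}|\le\delta$. The \emph{inexact Cholesky factor} $\wh L$ is the lower triangular matrix with $\wh L_{jj}=L_{jj}$ and $\wh L_{ij}=(1+\Delta_{ij})L_{ij}$ for $i>j$. Its \emph{parameter} is the number $\theta$ in \eqref{eq:theta}. We put
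\[
G=L^T,\qquad \wh G=\wh L^T,\qquad T=\wh L^{-1}=[\bt_1,\dots,\bt_n],\qquad Y=TL=(G\wh G^{-1})^T .
\]
\end{definition}

Exact whitening corresponds to $Y=I$. Until the end of Section~\ref{sec:main}, $f$, $\sigma$, and $\delta$ are fixed. The positive constants $c$ and $C$ may depend on them and may change from line to line, but they do not depend on $m$ or $n$.

Since $\log f$ is analytic, we have the spectral factorization $f(t)=\GM\cdot|b(e^{it})|^2$, where
\[
b(z)=\sum_{a\ge0}b_az^a,\qquad 1/b(z)=\sum_{a\ge0}d_az^a,\qquad b_0=d_0=1,
\]
have real coefficients and are analytic in a disk of radius greater than one. Fix $r\in(0,1)$ such that $|\gamma_a|,|b_a|,|d_a|\le Cr^a$ for $a\ge0$. Parseval's identity gives $\sum_{a\ge0}b_a^2=\AM/\GM$ and $\sum_{a\ge0}d_a^2=\GM/\HM$, so that
\begin{equation}\label{eq:parseval}
\theta=\sigma^2\sum_{a\ge1}b_a^2\ \sum_{a\ge0}d_a^2 .
\end{equation}
The matrix $L$ is not Toeplitz in general, but its columns approach the spectral factor.

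\begin{lemma}[cf.\ Bauer \cite{Bauer}]\label{lem:bauer}
The numbers $b_{a,j}=L_{j+a,j}/L_{jj}$ satisfy $|b_{a,j}|\le Cr^a$ for all $a$ and $j$, and $b_{a,j}\to b_a$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Let $(\epsilon_i)_{i\in\mathbb Z}$ be orthonormal and put $x_i=\GM^{1/2}\sum_{a\ge0}b_a\epsilon_{i-a}$. Then $\langle x_i,x_j\rangle=\gamma_{i-j}$, and $(x_i)_{i<0}$ and $(\epsilon_i)_{i<0}$ have the same closed span. Let $\epsilon^{(j)}$ be the normalized component of $x_0$ orthogonal to $x_{-1},\dots,x_{1-j}$. By Gram--Schmidt orthogonalization and shift invariance, $L_{j+a,j}=\langle x_a,\epsilon^{(j)}\rangle$. As $\epsilon^{(j)}\to\epsilon_0$, this tends to $\GM^{1/2}b_a$.

The coefficients of $\epsilon^{(j)}$ with respect to $x_0,\dots,x_{1-j}$ have Euclidean norm at most $(\min f)^{-1/2}$. Hence $L_{j+a,j}^2\le C\sum_{i\ge a}\gamma_i^2\le Cr^{2a}$. Finally, $L_{jj}^2\ge\min f$.
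\end{proof}

In particular, $\norm L$, $\norm{L^{-1}}$, and $\norm{\wh L}$ are bounded, and $1\le\norm{Y^{-1}}\le C$ because $Y$ has unit diagonal. Therefore $\norm T$, $\norm Y$, and $\kappa(Y)$ agree up to constant factors, and so do $\norm T_F$ and $\norm Y_F$.

\section{The threshold and its effect on the approximation}\label{sec:main}
In this section, we first estimate the inverse of an inexact factor. We then translate the estimates into errors of the RSVD and of the RSVD-CUR decomposition.

\subsection{The inverse of an inexact Cholesky factor}
Put $\bt_i=0$ for $i>n$. The $j$th column of $T\wh L=I$ reads
\begin{equation}\label{eq:rec}
\bt_j=L_{jj}^{-1}\be_j-\sum_{a\ge1}b_{a,j}(1+\Delta_{j+a,j})\,\bt_{j+a},\qquad j=n,n-1,\dots,1.
\end{equation}
A \emph{state} of this recurrence is a sequence $y=(y_1,y_2,\dots)$ of vectors in a Euclidean space, with finite norm
\[
|y|=\Bigl(\sum_{a\ge1}r^a\norm{y_a}^2\Bigr)^{1/2}.
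\]
No constant below depends on the dimension of that space. We write $\iota x=(x,0,0,\dots)$ and
\[
\Phi_jy=\Bigl(-\sum_{a\ge1}b_{a,j}(1+\Delta_{j+a,j})y_a,\ y_1,y_2,\dots\Bigr),\qquad
\Phi y=\Bigl(-\sum_{a\ge1}b_ay_a,\ y_1,y_2,\dots\Bigr).
\]
The random maps $\Phi_j$ are independent. Lemma~\ref{lem:bauer} and the Cauchy--Schwarz inequality give $|\Phi_jy|\le C|y|$.

The next lemma provides one Lyapunov function for both sides of the threshold. It may be indefinite when $\theta>1$. What matters is that its drift keeps its sign when the exponent $2$ is changed slightly.

\begin{lemma}\label{lem:drift}
Let $\theta\ne1$. There is a quadratic form $\cV$ on the states with the following properties.
\begin{enumerate}
\item[(a)] $|\cV(y)|\le C|y|^2$. If $\theta<1$, then also $\cV(y)\ge c|y|^2$.
\item[(b)] $\cV(y+\iota x)=\cV(y)+\norm x^2$ whenever $x$ is orthogonal to all entries of $y$.
\item[(c)] Put $\cV_p=\sgn(\cV)\,|\cV|^{p/2}$. There is an index $j_0$ such that, for all $p$ sufficiently close to $2$, all $j\ge j_0$, and all $y$,
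\[
\sgn(\theta-1)\,\bigl(\E\,\cV_p(\Phi_jy)-\cV_p(y)\bigr)\ge c\,|y|^p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
q(y)=\sigma^2\sum_{a\ge1}b_a^2\norm{y_a}^2,\qquad
\mathcal Q(y)=\sum_{t\ge0}q(\Phi^ty),\qquad
\mathcal N(y)=\sum_{t\ge0}|\Phi^ty|^2 .
\]
We first show that these forms are bounded. Let $x_t$ be the first entry of $\Phi^{t+1}y$. Then
\[
\sum_{a=0}^tb_ax_{t-a}=-\sum_{a\ge1}b_{t+a}y_a,\qquad t\ge0,
\]
and the right-hand side has norm at most $Cr^t|y|$. Convolution with the summable sequence $(d_a)$ yields $\sum_t\norm{x_t}^2\le C|y|^2$. Consequently,
\[
|y|^2\le\mathcal N(y)=\frac{|y|^2+r\sum_t\norm{x_t}^2}{1-r}\le C|y|^2 .
\]
Since $q(y)\le C|y|^2$, we also have $0\le\mathcal Q(y)\le C|y|^2$.

Next, $\Phi^t\iota x=(d_tx,\dots,d_0x,0,\dots)$. By \eqref{eq:parseval}, $\mathcal Q(\iota x)=\theta\norm x^2$. Likewise, $\mathcal N(\iota x)=c_0\norm x^2$ with $c_0=\frac r{1-r}\sum_ad_a^2$. We set
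\[
\lambda=(\theta-1)/c_0,\qquad \cV=\mathcal Q-\lambda\,\mathcal N,
\]
so that $\cV(\iota x)=\norm x^2$. Property (a) is now clear. Property (b) follows from Pythagoras' theorem, since all entries of $\Phi^ty$ are orthogonal to $x$.

For (c), let $\Phi_j'$ be the map $\Phi_j$ with $b_{a,j}$ replaced by $b_a$. Then $\Phi'_jy=\Phi y-\iota x$, where $x=\sum_ab_a\Delta_{j+a,j}y_a$ satisfies $\E x=0$ and $\E\norm x^2=q(y)$. By the definition of $\cV$, we have $\cV(\Phi y)=\cV(y)-q(y)+\lambda|y|^2$. This gives the exact identity
\begin{equation}\label{eq:identity}
\E\,\cV(\Phi_j'y)=\cV(\Phi y)+q(y)=\cV(y)+\lambda|y|^2 .
\end{equation}
By homogeneity, we may assume that $|y|=1$. Lemma~\ref{lem:bauer} and dominated convergence show that
\[
|\Phi_jy-\Phi_j'y|^2\le(1+\delta)^2\sum_{a\ge1}r^{-a}(b_{a,j}-b_a)^2\to0\qquad(j\to\infty).
\]
Thus there is a $j_0$ such that $|\cV(\Phi_jy)-\cV(\Phi_j'y)|\le|\lambda|/4$ for $j\ge j_0$, for all unit $y$ and all values of the errors. The numbers $\cV(y)$ and $\cV(\Phi_jy)$ lie in a fixed bounded interval. On this interval, $\sgn(v)|v|^{p/2}$ differs from $v$ by at most $|\lambda|/8$ when $p$ is close enough to $2$. By \eqref{eq:identity}, $\E\,\cV_p(\Phi_jy)-\cV_p(y)$ therefore differs from $\lambda$ by at most $|\lambda|/2$.
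\end{proof}

\begin{theorem}\label{thm:inverse}
Let $T$ be the inverse of an inexact Cholesky factor as in Definition~\ref{def:inexact}, and let $n\ge2$.
\begin{enumerate}
\item[(i)] If $\theta<1$, there is a $p>2$, independent of $n$, such that $\E\norm T^p\le Cn$. Moreover, $\E\norm T_F^2\le Cn$.
\item[(ii)] If $\theta>1$, there is a $p\in(1,2)$, independent of $n$, such that with probability at least $1-1/n$,
\begin{equation}\label{eq:local}
\sum_{j=1}^n\norm{\bt_j}^p\le C\log n\cdot\max_j\norm{\bt_j}^p .
\end{equation}
On this event, $\norm T\ge c\,(n/\log n)^{1/p}$ and $\norm T_F^2\le C\log n\cdot\norm T^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $p>2$ as in Lemma~\ref{lem:drift}. Fix a row $i$ and consider the scalar states $y^{(j)}=(T_{ij},T_{i,j+1},\dots)$. By \eqref{eq:rec}, $y^{(i)}=\iota L_{ii}^{-1}$ and $y^{(j)}=\Phi_jy^{(j+1)}$ for $j<i$, where $\Phi_j$ is independent of $y^{(j+1)}$. Parts (a) and (c) of the lemma give
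\[
\E\,\cV_p(y^{(j)})\le e^{-c}\,\E\,\cV_p(y^{(j+1)}),\qquad j_0\le j<i .
\]
The steps with $j<j_0$ increase the norm of the state by at most a constant factor. Hence $\E|T_{ij}|^p\le Ce^{-c(i-j)}$ for all $j\le i$, and the Frobenius bound follows from Jensen's inequality. Splitting $T$ into its diagonals and using Minkowski's inequality, we obtain
\[
(\E\norm T^p)^{1/p}\le\sum_{a\ge0}\Bigl(\E\max_j|T_{j+a,j}|^p\Bigr)^{1/p}\le\sum_{a\ge0}(Cne^{-ca})^{1/p}\le Cn^{1/p}.
\]

(ii) Take $p\in(1,2)$ as in Lemma~\ref{lem:drift}. We may assume that $n\ge j_0$, by increasing $C$. We now use the states $y^{(j)}=(\bt_j,\bt_{j+1},\dots)$, which satisfy
\[
y^{(n+1)}=0,\qquad y^{(j)}=\Phi_jy^{(j+1)}+\iota(L_{jj}^{-1}\be_j).
\]
As $T$ is lower triangular, $\be_j$ is orthogonal to all entries of $\Phi_jy^{(j+1)}$. Part (b) gives $\cV_p(y^{(j)})\ge\cV_p(\Phi_jy^{(j+1)})$.

Put $n'=n+1-j_0$. For $0\le s\le n'$, let $\omega_s=|y^{(n+1-s)}|^p$ and $v_s=\cV_p(y^{(n+1-s)})$, and let $\cF_s$ be generated by the first $s$ steps of the recurrence. Then $\omega_0=0$, $\omega_1\ge c$, $|v_s|\le C\omega_s$, and
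\begin{equation}\label{eq:sub}
\omega_{s+1}\le C(\omega_s+1),\qquad \E[v_{s+1}\mid\cF_s]\ge v_s+c\,\omega_s\qquad(s<n').
\end{equation}
Fix a level $\Lambda\ge1$. Let $\tau$ be the first $s$ with $\omega_s>\Lambda$, or $\tau=n'$ if there is none. By \eqref{eq:sub}, $|v_s|\le C\Lambda$ for all $s\le\tau$. Optional stopping applied to the submartingale $v_s-c\sum_{i<s}\omega_i$ shows that, for every stopping time $\tau'\le\tau$,
\[
\E\Bigl[\,\sum_{\tau'\le s<\tau}\omega_s\Bigm|\cF_{\tau'}\Bigr]\le C_1\Lambda ,
\]
where $C_1$ does not depend on $\Lambda$. So the sum that remains after $\tau'$ exceeds $2C_1\Lambda$ with conditional probability at most $1/2$. Each summand is at most $\Lambda$. Applying this at the successive times at which the partial sum passes a multiple of $(2C_1+1)\Lambda$, as in the usual proof of Khas'minskii's lemma, we get
\begin{equation}\label{eq:tail}
\Prob\Bigl(\sum_{s<\tau}\omega_s>h\,(2C_1+1)\Lambda\Bigr)\le2^{-h},\qquad h=1,2,\dots.
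\end{equation}

By \eqref{eq:sub}, we always have $\omega_*:=\max_s\omega_s\le e^{Cn}$. Apply \eqref{eq:tail} to the $O(n)$ levels $\Lambda=1,2,4,\dots$ needed to cover this range, with $h$ a sufficiently large multiple of $\log n$. With probability at least $1-1/n$, none of the corresponding events occurs. For the smallest level $\Lambda\ge\omega_*$, we have $\tau=n'$ and $\Lambda\le C\omega_*$. Thus $\sum_{s\le n'}\omega_s\le C\omega_*\log n$. Since
\[
r^{1/2}\norm{\bt_j}\le|y^{(j)}|\le C\max_i\norm{\bt_i},
\]
and fewer than $j_0$ columns have been left out, this proves \eqref{eq:local}. The last two claims follow from $c\le L_{jj}^{-1}\le\norm{\bt_j}\le\norm T$ and $\norm{\bt_j}^2\le\norm T^{2-p}\norm{\bt_j}^p$.
\end{proof}

By Theorem~\ref{thm:inverse} and Markov's inequality, the loss factor $\kappa(G\wh G^{-1})$ in Proposition~\ref{prop:loss} is, with high probability, at most $n^{1/2-c}$ if $\theta<1$ and at least $n^{1/2+c}$ if $\theta>1$.

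\subsection{Error analysis}
We return to \eqref{eq:model}, with $F$ independent of the errors in the factors. For our covariances, $\norm E_F$ is of order $\sqrt{mn}$ and $\norm E\le C\sqrt m$ with high probability. We use two standard inequalities. First, if $H$ has rank at most $k$, then
\begin{equation}\label{eq:weyl}
\norm{H-[H+N]_k}\le\norm N+\psi_{k+1}(H+N)\le2\norm N .
\end{equation}
In particular, the ordinary truncated SVD of $A_E$ has error at most $C\sqrt m$ with high probability. Second, for fixed matrices $P$ and $Q$ (see \cite[Prop.~10.1]{HMT}),
\begin{equation}\label{eq:gordon}
\E\norm{PFQ}\le\norm P\,\norm Q_F+\norm P_F\norm Q .
\end{equation}

\begin{theorem}\label{thm:rsvd}
Let $G$ and $\wh G$ be as in Definition~\ref{def:inexact}, let $m\ge n$, and let $\wh A$ be the rank-$k$ truncated RSVD of $(A_E,\wh B,\wh G)$.
\begin{enumerate}
\item[(i)] Let $B$ be the lower triangular Cholesky factor for a second spectral density of the same class, and let $\wh B$ be an inexact version of it, independent of $\wh G$. The case $B=\wh B=I$ is included. If both parameters are less than one, then for every $k$ and every $A$ of rank at most $k$,
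\[
\E\norm{A-\wh A}\le Cn^{-c}\sqrt{mn},
\]
where $c$ and $C$ do not depend on $A$ or $k$.
\item[(ii)] Let $B=\wh B=I$ and $\theta>1$, and fix $k$. There is a $\nu>0$ such that $\norm{A-\wh A}\ge(1-o(1))\,\psi_k(A)$ whenever $A$ is obtained from a deterministic rank-$k$ matrix $A_0$, independently of $F$ and $\wh G$, in one of the following ways:
\begin{enumerate}
\item[(a)] $A_0$ has at most $n^\nu$ nonzero columns and $\norm{A_0}\le n^\nu\sqrt{mn}$, and its columns are permuted uniformly at random;
\item[(b)] the largest squared column norm of $A_0$ is $o(m/\log n)$, and its columns are multiplied by independent uniform signs.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $Y_B=\wh B^{-1}B$. By \eqref{eq:trunc} and \eqref{eq:weyl},
\[
\norm{A-\wh A}\le2\norm{\wh B}\,\norm{\wh G}\,\norm{Y_BFY^T}\le C\norm{Y_BFY^T}.
\]
By \eqref{eq:gordon} and Theorem~\ref{thm:inverse}(i), the expectation of the last norm is at most $C(m^{1/p}n^{1/2}+m^{1/2}n^{1/p})$ for some $p>2$. As $m\ge n$, the claim holds with $c=1/2-1/p$.

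(ii) We condition on a matrix $T$ that satisfies \eqref{eq:local}, and first show that
\begin{equation}\label{eq:small}
\norm{AT^T}=o\bigl(\sqrt m\,\norm T\bigr).
\end{equation}
In case (a), let $\Omega$ index the nonzero columns of $A$. The mean of $\sum_{j\in\Omega}\norm{\bt_j}^p$ is at most $Cn^{\nu-1}\log n\cdot\norm T^p$. Since $p<2$, Markov's inequality gives, with high probability,
\[
\norm{AT^T}\le\norm A\Bigl(\sum_{j\in\Omega}\norm{\bt_j}^p\Bigr)^{1/p}
\le n^{\nu+\frac12-\frac{1-\nu}p}(\log n)^{2/p}\sqrt m\,\norm T .
\]
The exponent of $n$ is negative for small $\nu$. In case (b), the mean of $\norm{AT^T}_F^2$ over the signs is
\[
\sum_j\norm{A_0\be_j}^2\norm{\bt_j}^2=o(m/\log n)\,\norm T_F^2=o(m)\,\norm T^2 .
\]
This proves \eqref{eq:small} in both cases.

The whitened data matrix is $X=A_E\wh G^{-1}=AT^T+FY^T$. Applying $FY^T$ to a leading right singular vector of $Y^T$ shows that $\norm{FY^T}\ge\frac12\sqrt m\,\norm Y$ with high probability. Hence $\norm X\ge c\sqrt m\,\norm T$. Let the $k$ columns of $U_A$ be an orthonormal basis for the range of $A$. The mean of $\norm{U_A^TFY^T}_F^2$ is $k\norm Y_F^2\le Ck\log n\cdot\norm T^2$. For a leading unit left singular vector $\bz$ of $X$, we thus have, with high probability,
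\begin{equation}\label{eq:cos}
\norm{U_A^T\bz}\le\frac{\norm{U_A^TX}}{\norm X}\le C\,\frac{\norm{AT^T}+\norm T\log n}{\sqrt m\,\norm T}=o(1).
\end{equation}
By \eqref{eq:trunc}, $\wh A=\Pi A_E$, where $\Pi$ is an orthogonal projector of rank $k$ with $\Pi\bz=\bz$. Since $\Pi$ and $U_AU_A^T$ have equal rank,
\[
\norm{(I-\Pi)U_A}=\norm{(I-U_AU_A^T)\Pi}\ge(1-\norm{U_A^T\bz}^2)^{1/2}.
\]
The result follows from $\norm{A-\wh A}\ge\norm{(I-\Pi)A}\ge\psi_k(A)\,\norm{(I-\Pi)U_A}$.
\end{proof}

The two parts apply to the same matrices, which makes the threshold sharp. Take $B=I$ and $k=1$, and let $A_0$ have either one nonzero column and norm $\sqrt{mn}$, as in (a), or all entries equal to $1/\log n$, as in (b). In both cases, the relative error of the RSVD tends to zero for $\theta<1$ and is at least $1-o(1)$ for $\theta>1$. The relative error of the ordinary SVD tends to zero.

We next show that the index selection of the RSVD-CUR decomposition can break down at the same point. Like the test matrices in \cite{GH}, our example is sparse and nonnegative.

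\begin{theorem}\label{thm:cur}
Let $m=n$, $k=1$, $B=\wh B=I$, and let $G$ and $\wh G$ be as in Definition~\ref{def:inexact}. Let $\Omega$ be a set of $\lceil n/\log^2n\rceil$ row indices with indicator vector $\mathbf 1_\Omega$, and put
\[
\bu=|\Omega|^{-1/2}\,\mathbf 1_\Omega,\qquad A=n\,\bu\,\be_n^T .
\]
The DEIM type RSVD-CUR decomposition of $(A_E,I,\wh G)$ satisfies
\[
\frac{\norm{A-C_AM_AR_A}}{\norm A}\ \longrightarrow\
\begin{cases}0&\text{if }\theta<1,\\ 1&\text{if }\theta>1.\end{cases}
\]
For $\theta>1$, the relative error is at least $1-o(1)$ for every middle matrix. The ordinary DEIM type CUR decomposition of $A_E$ has relative error tending to zero.
\end{theorem}

\begin{proof}
Since $T$ is lower triangular, the whitened matrix is $X=nL_{nn}^{-1}\bu\be_n^T+FY^T$. Let $\bz$ be its leading unit left singular vector, with the sign for which $\rho:=\bu^T\bz\ge0$. Almost surely, $\bz$ is unique and $0<\rho<1$. The first columns of $Z$ and $W$ are multiples of $\bz$ and $\wh G^TX^T\bz=A_E^T\bz$.

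The law of $X$ is invariant under left multiplication by orthogonal matrices that fix $\bu$. The component of $\bz$ orthogonal to $\bu$ therefore has a uniformly distributed direction. On an enlarged probability space, we may represent it as the direction of $\bg_\perp=\bg-(\bu^T\bg)\bu$, with $\bg\in\R^n$ standard Gaussian. Thus
\begin{equation}\label{eq:shift}
\bz\ \text{is a multiple of}\ \bg+h\mathbf 1_\Omega,\qquad
h=|\Omega|^{-1/2}\Bigl(\frac{\rho\,\norm{\bg_\perp}}{\sqrt{1-\rho^2}}-\bu^T\bg\Bigr).
\end{equation}
Here $|\Omega|^{-1/2}\norm{\bg_\perp}=(1+o(1))\log n$ and $|\Omega|^{-1/2}\bu^T\bg=o(n^{-1/3})$. The statements below hold with high probability.

Suppose that $\theta<1$. By \eqref{eq:gordon} and Theorem~\ref{thm:inverse}(i), $\norm{FY^T}=o(n)$, so that $\rho\to1$. Hence $h\ge\log n$, whereas $\max_i|g_i|\le2\sqrt{\log n}$. By \eqref{eq:shift}, DEIM selects a row in $\Omega$. Since $A_E^T\bz=n\rho\,\be_n+E^T\bz$ and $\norm E\le C\sqrt n$, it selects column $n$. Now
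\[
\norm{C_A-n\bu}\le C\sqrt n,\qquad \norm{R_A-n|\Omega|^{-1/2}\be_n^T}\le C\sqrt n,
\]
and $n|\Omega|^{-1/2}\sim\sqrt n\log n$. It follows that $\norm{C_AC_A^+-\bu\bu^T}\to0$ and $\norm{R_A^+R_A-\be_n\be_n^T}\to0$. Therefore $\norm{A-C_AC_A^+A_ER_A^+R_A}=o(n)$. The same argument with $X=A_E$ covers the ordinary CUR decomposition.

Suppose that $\theta>1$. Then $\norm T\ge n^{1/2+c}$ and $\norm{AT^T}\le Cn$. So \eqref{eq:small} holds, and \eqref{eq:cos} gives $\rho\le n^{-c}$. After decreasing $c$, we have $|h|\le n^{-c}$. Define $t$ by $\Prob(|g_1|>t)=(\log n)/n$. The Gaussian tail asymptotics give $t\sim\sqrt{2\log n}$ and $\Prob(|g_1|>t-1/t)\le C(\log n)/n$. Hence some $i\notin\Omega$ has $|g_i|>t$. The probability that some $i\in\Omega$ has $|g_i|>t-1/t$ is at most $C/\log n$. Since $|h|<1/t$, DEIM selects a row outside $\Omega$, which is a row of $E$.

All entries of $E$ have modulus at most $C\sqrt{\log n}$, and all its rows have norm at least $c\sqrt n$. Thus $\norm{R_A^+R_A\be_n}\to0$, and for every middle matrix $M$,
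\[
\norm{A-C_AMR_A}\ge\norm{A(I-R_A^+R_A)}=(1-o(1))\,n .
\]
For $M=M_A$ we also have $\norm{C_AM_AR_A}\le\norm{A_ER_A^+R_A}=o(n)$, so the relative error tends to one.
\end{proof}

\section{Autoregressive noise}\label{sec:AR}
In this section, we consider the covariance $(\xi^{|i-j|})$, $0<\xi<1$, which defines $G$ in the perturbation experiments of \cite{GH}. Its Cholesky factor is $L=L_0D$, where $L_0=(\xi^{i-j})_{i\ge j}$ and $D=\diag(1,\sqrt{1-\xi^2},\dots,\sqrt{1-\xi^2})$. The matrix $L_0^{-1}$ is bidiagonal, with diagonal entries $1$ and subdiagonal entries $-\xi$. If $N$ is the strictly lower triangular matrix with entries $\Delta_{ij}\xi^{i-j}$, then
\begin{equation}\label{eq:Y0}
Y=D^{-1}Y_0D,\qquad Y_0=(I+L_0^{-1}N)^{-1}.
\end{equation}

\begin{example}\label{ex:AR}
We have $\AM=1$, $\GM=1-\xi^2$, and $\HM=(1-\xi^2)/(1+\xi^2)$. For errors that are uniform on $[-\delta,\delta]$, this gives
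\[
\theta=\frac{\delta^2}3\cdot\frac{\xi^2(1+\xi^2)}{1-\xi^2}.
\]
The values $\xi=0.99$ and $\delta=0.1$ of \cite{GH} yield $\theta\approx0.325$, on the favorable side. At this correlation, the threshold is $\delta\approx0.1754$. If instead we keep $\delta=0.1$, the threshold is $\xi\approx0.9967$, so that $\xi=0.997$ is already beyond it. For comparison, the deterministic bound $\norm{L_0^{-1}N}\le\delta\,\xi(1+\xi)/(1-\xi)$ is less than one at $\xi=0.99$ only for $\delta$ below about $0.0051$.
\end{example}

The constants in Section~\ref{sec:main} depend on $\xi$. We now let $\xi\to1$, where whitening matters most, and prove bounds with uniform constants. In this limit, $\theta\sim\sigma^2/(1-\xi)$.

\begin{theorem}\label{thm:AR}
Let $\xi$, $\sigma$, and $\delta$ depend on $n$, with $\xi\to1$, $\sigma^2/(1-\xi)\to\theta_0\in(0,\infty)$, and $\delta\le K\sigma$ for a fixed $K$.
\begin{enumerate}
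\item[(i)] If $\theta_0<1$ and $(1-\xi)\log n\to0$, then with high probability all singular values of $Y$ except the largest and the smallest lie in $[1/C,C]$, and $\norm{Y^{\pm1}}\le C(1-\xi)^{-1/2}$. Here $C$ depends only on $\theta_0$ and $K$.
\item[(ii)] If $\theta_0>1$, then $\kappa(Y)\ge\norm Y\ge\exp\bigl((\theta_0-1-o(1))\,n(1-\xi)\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants depend only on $\theta_0$ and $K$, and $n$ is large. Fix $\bx\in\R^n$, and put $\by=Y_0\bx$, $\zeta_i=(N\by)_i$, $\zeta_0=0$, and $w_i=\sum_{j<i}\xi^{2(i-j)}y_j^2$. By \eqref{eq:Y0},
\[
y_i=x_i-\zeta_i+\xi\zeta_{i-1},\qquad w_{i+1}=\xi^2(w_i+y_i^2).
\]
Let $\cF_i$ be generated by the errors in the first $i$ rows. Define $\eta_i=\zeta_i/(\sigma\sqrt{w_i})$ and $\beta_i=\xi\sqrt{w_{i-1}/w_i}$, both taken as zero if $w_i=0$. Then $\beta_i\in[0,1]$ is $\cF_{i-1}$-measurable, and
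\begin{equation}\label{eq:chi}
(y_i-x_i)^2=\sigma^2w_i\chi_i,\qquad \chi_i:=(\eta_i-\beta_i\eta_{i-1})^2 .
\end{equation}
Given $\cF_{i-1}$, the variable $\eta_i$ has mean zero, and variance one if $w_i>0$. By Hoeffding's lemma, $\E[e^{t\eta_i}\mid\cF_{i-1}]\le e^{K^2t^2/2}$. It follows that $\E[\chi_i\mid\cF_{i-2}]\le2$. Since $\chi_i\le2\eta_i^2+2\eta_{i-1}^2$, we also have $\E[e^{c\chi_i}\mid\cF_{i-2}]\le C$.

(i) Choose $\mu>0$ with $(1+\mu)^2\theta_0<1$. For a sufficiently small constant $\lambda>0$, Taylor's formula gives
\[
\E[e^{2\lambda\chi_i}\mid\cF_{i-2}]\le1+4\lambda+C\lambda^2\le e^{2\lambda(2+\mu)}.
\]
We treat even and odd indices separately and apply the Cauchy--Schwarz and Markov inequalities. For every index interval $J$ and every $u>0$, this yields
\begin{equation}\label{eq:chernoff}
\Prob\Bigl(\sum_{i\in J}\chi_i>(2+\mu)|J|+u/\lambda\Bigr)\le e^{-u}.
\end{equation}
Partition the indices into consecutive blocks of length $\ell=\lceil1/(1-\xi)\rceil$, the last possibly shorter. Note that $c\le\xi^\ell\le e^{-1}$ and $\sigma^2\ell\to\theta_0$. Let $\bx$ be a unit vector supported on block $s$, and let $J_a$ be the union of blocks $s,\dots,s+a$. Apply \eqref{eq:chernoff} to $J_a$ with $u=3\ell+\lambda\mu(a+1)\ell$, and sum over $a\ge0$. Except with probability $e^{-3\ell}$, we obtain
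\[
\sum_{i\in J_a}\chi_i\le2(1+\mu)(a+1)\ell+3\ell/\lambda\qquad\text{for all }a .
\]
By \eqref{eq:chi}, $y_i^2\le(1+\mu)\sigma^2w_i\chi_i+(1+1/\mu)x_i^2$, and hence
\[
w_{i+1}\le\xi^2e^{(1+\mu)\sigma^2\chi_i}\,w_i+Cx_i^2 .
\]
We iterate this inequality from the start of block $s$, where $w$ vanishes, to the last index $i$ of block $s+a$. This gives
\[
w_{i+1}\le C\exp\bigl(-2(a-1)+2(1+\mu)^2\sigma^2\ell\,(a+1)\bigr)\le Ce^{-ca}.
\]
The squared norm of $\by$ on block $s+a$ is at most $\xi^{-2\ell}w_{i+1}\le Ce^{-ca}$.

Now let $\bx$ range over a $\frac12$-net of the unit sphere of each block, with at most $5^\ell$ points per block (see, e.g., \cite[Ch.~4]{Vershynin}). The total exceptional probability is at most $n5^\ell e^{-3\ell}\le ne^{-\ell}\to0$. Outside this event, every block of $Y_0$ on the $a$th block subdiagonal has norm at most $Ce^{-ca}$. Summing over $a$ gives $\norm{Y_0}\le C$.

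A block of $N$ on the $a$th block subdiagonal has independent centered entries of modulus at most $K\sigma e^{1-a}$. Apply Hoeffding's inequality to its bilinear form on two $\frac14$-nets, with at most $81^\ell$ pairs. The norm of the block is then at most $2K\sigma e^{1-a}\sqrt{2(6+a)\ell}$, except with probability $2e^{-(1+a)\ell}$. A union bound gives $\norm N\le C$ with high probability, and so $\norm{Y_0^{-1}}\le1+2\norm N\le C$.

By \eqref{eq:Y0}, $Y^{\pm1}$ and $Y_0^{\pm1}$ differ only in their first columns. Hence $\psi_2(Y^{\pm1})\le\norm{Y_0^{\pm1}}\le C$. The remaining bound follows from $\kappa(D)=(1-\xi^2)^{-1/2}$.

(ii) Take $\bx=\be_1$. Then $w_2=\xi^2$, and $w_{i+1}=\xi^2w_i(1+\sigma^2\chi_i)$ for $i\ge2$. In particular, $1-\beta_i^2\le\sigma^2\chi_{i-1}$ for $i\ge3$. Write
\[
\chi_i=\eta_i^2+\eta_{i-1}^2-2\beta_i\eta_i\eta_{i-1}-(1-\beta_i^2)\eta_{i-1}^2 .
\]
For $i\ge2$, both $\eta_i^2-1$ and $\beta_i\eta_i\eta_{i-1}$ are martingale differences of bounded variance. Moreover, $\eta_1=0$, $\E\chi_i^2\le C$, and $\E[(1-\beta_i^2)\eta_{i-1}^2]\le C\sigma^2\to0$. Thus $n^{-1}\sum_i\chi_i\to2$ and $\sigma^2n^{-1}\sum_i\chi_i^2\to0$. Using $\log(1+t)\ge t-t^2/2$, we find
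\[
\log w_{n+1}=2n\log\xi+\sum_{i=2}^n\log(1+\sigma^2\chi_i)\ge2n(1-\xi)\,(\theta_0-1-o(1)).
\]
Finally, $\norm Y^2\ge\norm{D^{-1}\by}^2\ge\norm\by^2\ge w_{n+1}$, and $\norm{Y^{-1}}\ge1$.
\end{proof}

The two exceptional singular values in (i) come from the larger scale of the first column of $L$. In all other directions, the inexact factor whitens the noise up to a constant.

The experiments in \cite{GH} fix the noise level $\varepsilon=\norm E/\norm A$ in the spectral norm, whereas Section~\ref{sec:main} compares $\norm A$ with $\norm E_F$. For strong correlations, the threshold also appears at every fixed $\varepsilon$.

\begin{corollary}\label{cor:AR}
In the setting of Theorem~\ref{thm:AR}, suppose that $(1-\xi)\log n\to0$, $n(1-\xi)/\log n\to\infty$, and $m/n\to\infty$. Let $B=\wh B=I$, $k=1$, and $A=\varepsilon^{-1}\sqrt m\,\norm G\,\bu\be_n^T$, with a unit vector $\bu$ and a fixed $\varepsilon>0$. Then $\norm E/\norm A\to\varepsilon$. The relative error $\norm{A-\wh A}/\norm A$ tends to zero if $\theta_0<1$, and is at least $1-o(1)$ if $\theta_0>1$.
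\end{corollary}

\begin{proof}
As $m/n\to\infty$, all singular values of $F$ are $(1+o(1))\sqrt m$, which gives the first claim. With $\ell$ as above, $\norm G^2$ is of order $\ell$; this follows by bounding the row sums of $G^TG$ and testing it on the indicator vector of one block. Hence $\norm A$ is of order $\sqrt{m\ell}$, and $\norm{AT^T}=\norm A/\sqrt{1-\xi^2}$ is of order $\ell\sqrt m$. Let $\bz$ be the leading unit left singular vector of $X=AT^T+FY^T$, so that $\wh A=\bz\bz^TA_E$.

If $\theta_0<1$, then $\norm{FY^T}\le C\sqrt{m\ell}=o(\norm{AT^T})$, and so $\norm{\bz\bz^T-\bu\bu^T}\to0$. Since $\E\norm{\bu^TE}^2=n=o(\norm A^2)$, the relative error tends to zero.

If $\theta_0>1$, then $\norm Y/\ell\to\infty$, because $\ell\le n$ and $n(1-\xi)/\log n\to\infty$. With high probability, $\norm X\ge c\sqrt m\,\norm Y$ and $\norm{\bu^TX}\le\norm{AT^T}+2\sqrt n\,\norm Y$. Thus $\bu^T\bz\to0$, and $\norm{A-\wh A}\ge\norm{(I-\bz\bz^T)A}=(1-o(1))\norm A$.
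\end{proof}

\section{Conclusions}\label{sec:con}
We have determined how far the tolerance of the RSVD to randomly perturbed Cholesky factors extends. For stationary Gaussian noise with a positive analytic spectral density, the critical variance of the relative errors is $\HM/(\AM-\GM)$. Below it, low-rank matrices whose norm is comparable to the Frobenius norm of the noise are recovered with vanishing relative error. Above it, the inverse factor has logarithmic stable rank, and both the RSVD and the RSVD-CUR decomposition can lose a matrix that their unwhitened counterparts recover. For strongly correlated autoregressive noise, the critical standard deviation is asymptotic to $\sqrt{1-\xi}$, while the deterministic bound requires errors of order $1-\xi$.

These results are asymptotic, and they concern the direct use of the inexact factor, as in \cite{GH}. They do not exclude repairing the factor first, for instance by averaging along its diagonals. We have not treated the critical case $\theta=1$, or the compound symmetry covariance that defines $B$ in \cite{GH}, which has no spectral density.

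\end{document}
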